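# Strategy Selection in Influence Diagrams of Treewidth Two: From NP to NEXP

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies strategy selection in Limited Memory Influence Diagrams when a decision may observe any number of variables. The known classification, NP-complete for bounded induced width and NP$^{\rm PP}$-complete in general, relies on policy tables of polynomial size. We remove that assumption. For variables with a bounded number of states, the problem is NP-complete on forests, NP$^{\rm PP}$-complete on outerplanar graphs and NEXP-complete on series-parallel graphs. The outerplanar upper bound holds because some optimal strategy is always computed by small circuits. The series-parallel lower bound needs only binary variables, two decisions and one utility node. With more decisions, approximation within a factor $2^{N^{1-\varepsilon}}$ is NEXP-hard, where $N$ is the input length.

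## 1 INTRODUCTION

An influence diagram describes a decision problem by a directed graph of chance, decision and utility nodes. In a *Limited Memory Influence Diagram* (LIMID) [12], each decision knows the values of its parents and nothing else. *Strategy selection* asks for the decision rules with the largest expected utility.

De Campos and Ji [5, Theorem 1] state that the decision version of this problem is NP-complete for bounded induced width and NP$^{\rm PP}$-complete in general. Their membership argument guesses a strategy, so it applies when policy tables have polynomial size. These tables are not part of the input, however, and a decision with $n$ binary parents has a table with $2^n$ rows.

In this paper, we determine the complexity without this assumption for three nested classes of graphs. Each class refers to the diagram with its arc directions ignored.

| Graph | Complexity | Source |
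|---|---|---|
| forest (polytree) | NP-complete | [5, 15, 17] |
| outerplanar | NP$^{\rm PP}$-complete | this paper |
| series-parallel | NEXP-complete, even to approximate | this paper |

Thus the hardness that [5] obtains on arbitrary graphs is already present on outerplanar ones, where the matching upper bound survives exponential policy tables. On series-parallel graphs the problem is unconditionally outside NP. Both lower bounds use binary variables and one utility node, a case that is polynomial on polytrees [17].

Earlier refinements of [5] concern small induced width. Mauá, de Campos and Zaffalon prove NP-hardness for polytrees with ternary variables [15], and with binary variables and several utility nodes [17]. They also show that approximation at bounded induced width is NP-hard for large domains, and has a fully polynomial scheme for bounded domains [15, 16]. Fox et al. [7] carry the classification of [5] to several agents, under an explicit restriction on in-degrees. Krause and Guestrin [11] prove NP$^{\rm PP}$-hardness on polytrees for the different task of choosing what to observe.

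That large policies lead to NEXP on *unrestricted* graphs is not new. It follows from results on multi-prover proofs [1], decentralized Markov decision processes [3, 19] and dependency quantifiers [13, 18]. Those results do not give diagrams of treewidth two. The obstacle is that, at treewidth two, the many paths between two decisions cannot also be connected to one another, so no other node can inspect what they carry. Our reduction therefore works with a single product distribution. In this respect it resembles the product homomorphism problem [20, 22], which however becomes polynomial when the domains and the schema are both bounded [20].

Section 2 fixes notation. Section 3 prepares an NEXP-hard problem about codes. Section 4 gives the constructions on diagrams and ends with the main theorem. Section 5 concludes and lists open questions.

## 2 INFLUENCE DIAGRAMS

A LIMID is a directed acyclic graph with three kinds of nodes. We write $\pi(X)$ for the parents of $X$.

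1. A *chance node* $C$ has a finite domain and a rational table $p(C\mid\pi(C))$.
2. A *decision node* $D$ has a finite set of alternatives. The arcs entering it are *information arcs*.
3. A *utility node* $U$ has no children and has a rational table $f_U(\pi(U))$.

The input consists of these data, and $N$ is its length in bits. A *policy* $\delta_D$ gives a distribution over the alternatives of $D$ for each configuration of $\pi(D)$. A *strategy* $\Delta$ has one policy for each decision, and

$$EU(\Delta)=\sum_{\mathbf x}\ \prod_C p(x_C\mid \mathbf x_{\pi(C)})\prod_D\delta_D(x_D\mid \mathbf x_{\pi(D)})\sum_U f_U(\mathbf x_{\pi(U)}).\tag{1}$$

We ask whether $MEU=\max_\Delta EU(\Delta)$ exceeds a given rational $k$. Expression (1) is linear in each policy, so some *pure* (deterministic) strategy is optimal.

The *underlying graph* contains all nodes and arcs, with directions ignored and without moralization. It is *outerplanar* if its vertices can be placed on a circle so that its edges are non-crossing chords. It is *series-parallel* if its treewidth is at most two. Forests are outerplanar, and outerplanar graphs are series-parallel.

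We write $[E]$ for the indicator of a condition $E$. We twice *merge* equations as follows. If integer affine forms $L_0,\dots,L_s$ have absolute value less than an integer $M$ on the Boolean cube, then $\sum_i M^iL_i$ vanishes exactly at their common zeros. This is seen by reducing modulo $M$ repeatedly.

## 3 DEPENDENCY FORMULAS

Fix an NEXP-complete language. In this section and in Section 4.1, an input is *positive* if it belongs to the language and *negative* otherwise, and "polynomial" refers to its length. We use the following consequence of the theorem of Ben-Sasson and Viola [2].

**PCP with projection queries.** *In polynomial time one can map an input to affine maps $Q_1,\dots,Q_q:\mathbb F_2^r\to\mathbb F_2^r$ and a Boolean formula $\mathrm{Dec}$ with these properties. For a positive input, some $\Pi:\mathbb F_2^r\to\{0,1\}$ satisfies $\mathrm{Dec}(\Pi(Q_1z),\dots,\Pi(Q_qz))=1$ for all $z$. For a negative input, every $\Pi$ satisfies it for at most half of the $z$.*

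In [2], each output bit of a query map is an input bit, its negation or a constant. We use only that such maps are affine.

A *dependency formula* [18] is a 3-CNF over universal bits $x_1,\dots,x_m$ and $\ell$ existential variables. Each existential variable $y$ has a set $S_y\subseteq\{1,\dots,m\}$. An *assignment* makes each $y$ a function of the bits indexed by $S_y$. Its *error* is the fraction of $x\in\{0,1\}^m$ at which the formula fails.

**Lemma 1** *In polynomial time one can compute a dependency formula and an inverse polynomial $\rho>0$ such that some assignment has error zero if the input is positive, and every assignment has error at least $\rho$ if it is negative.*

*Proof.* The universal bits are $z\in\mathbb F_2^r$ and one more bit $b$. We describe constraints computed by small circuits. Their conjunction becomes a 3-CNF after adding, for each gate, an existential variable that depends on all universal bits. Below, $\epsilon$ is the error of an assignment.

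We first show how to compose an existential variable $f(z)$ with an invertible affine map. Let $E$ be an elementary map, which adds $1$ or another coordinate to coordinate $i$. Introduce variables $f^\circ(z_{-i},b)$ and $f'(z)$ with the constraints

$$b=z_i\Rightarrow f^\circ=f,\qquad b=(Ez)_i\Rightarrow f^\circ=f'.$$

They can be satisfied everywhere with $f'=f\circ E$. Conversely, each of the identities $f^\circ(z_{-i},z_i)=f(z)$ and $f^\circ(z_{-i},(Ez)_i)=f'(z)$ fails on at most a fraction $2\epsilon$ of the $z$. Substituting $Ez$ in the first shows that $f'$ and $f\circ E$ differ on at most a fraction $4\epsilon$. Every invertible affine map $M$ is a product of $O(r^2)$ elementary maps. Chaining the construction gives a variable that differs from $f\circ M$ on a fraction $O(r^2\epsilon)$.

Let $V_s$ be the image of $Q_s$, and order the queries by nondecreasing dimension $d_s$ of $V_s$. Choose an affine map $R_s$ with image $V_s$ that reads only the first $d_s$ coordinates, and introduce a variable $f_s$ that depends on those coordinates. Then $f_s=\Pi_s\circ R_s$ for a unique $\Pi_s:V_s\to\{0,1\}$. Any affine map $R$ on $\mathbb F_2^r$ with image $V_s$ equals $R_s\circ M$ for an invertible affine $M$, found by Gaussian elimination. We can therefore introduce a variable $\langle s,R\rangle$ that differs from $\Pi_s\circ R$ on a fraction $O(r^2\epsilon)$.

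For $s<t$ with $V_s\cap V_t\neq\emptyset$, choose an affine surjection $T_{st}:V_t\to V_s$ that fixes the intersection pointwise. It exists because $d_s\le d_t$: take an origin in the intersection and extend a basis of the intersection to each space. Impose

$$Q_tz\in V_s\ \Rightarrow\ \langle s,T_{st}Q_t\rangle=\langle t,Q_t\rangle,\qquad \mathrm{Dec}(\langle1,Q_1\rangle,\dots,\langle q,Q_q\rangle)=1.$$

For a positive input, taking $\Pi_s=\Pi|_{V_s}$ gives error zero.

Conversely, given an assignment, put $\Pi(v)=\Pi_s(v)$ for the least $s$ with $v\in V_s$, and $\Pi(v)=0$ if there is none. Outside a fraction $O(q^2r^2\epsilon)$ of the $z$, the displayed constraints hold and every variable $\langle s,R\rangle$ equals $\Pi_s(Rz)$. For such $z$ we have $\Pi(Q_tz)=\langle t,Q_t\rangle$ for all $t$, so $\mathrm{Dec}$ accepts. A negative input thus forces $\epsilon=\Omega(q^{-2}r^{-2})$. □

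By adding unused universal bits, we assume that $m$ is at least the input length.

### 3.1 CODES IN A HYPERPLANE

Let $L(z)=a_0+\sum_{j=1}^n a_jz_j$ have integer coefficients, and call its zeros in $\{0,1\}^n$ *words*. A *code* is a set of words at pairwise Hamming distance at least 10. Write $n=m+P$. Let $\nu$ be the product distribution whose means $p_j$ are $1/2$ on the first $m$ coordinates and $1/P$ on the others. Let $\alpha$ be the largest $\nu$-measure of a code.

The next reduction passes through independent sets, as in [6], with the cycle and triangle gadgets of [8]. Representing adjacency by small changes between subset-sum solutions is an idea used in [4].

**Lemma 2** *In polynomial time one can compute $m$, $P$, a form $L$ with polynomially bounded coefficients, a rational $\tau$ and an inverse polynomial $\delta\in(0,1)$ such that $\alpha\ge\tau+\delta$ for positive inputs and $\alpha\le\tau-\delta$ for negative inputs. Every word has exactly five ones among its last $P$ coordinates.*

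*Proof.* From the formula of Lemma 1 we build a graph $H$. Its edges are directed and carry labels in $\{0,\dots,m\}$, and its vertices are partitioned into *groups*. The direction of an edge with label 0 is arbitrary.

- Each existential variable has an even cycle whose vertices are marked 0 and 1 alternately. Its edges have label 0, and it is split into groups of two consecutive vertices.
- Each clause has a triangle with one vertex per literal. Its edges have label 0, and it is a group.
- The vertex of a literal asserting $y=b$ is joined, with label 0, to a vertex marked $1-b$ on the cycle of $y$.
- The vertex $u$ of a literal $x_i$ has an edge $u\to u^*$ with label $i$, where $u^*$ is a new vertex and a group by itself. For $\neg x_i$ the edge is $u^*\to u$.
- For each $y$ and each $i\notin S_y$, the cycle of $y$ has two chords with label $i$. One goes from mark 0 to mark 1 and the other from mark 1 to mark 0.

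Make the cycles long enough that $H$ is simple and the edges of the last three kinds form a matching. Then $H$ has a proper edge colouring with four colours. Let $K$ be the number of groups.

Define a graph $\Gamma$ on $V(H)\times\{0,1\}^m$. An edge $u\to v$ with label 0 joins $(u,x)$ to $(v,x)$ for all $x$. One with label $i\geq1$ joins $(u,x)$ to $(v,x+e_i)$ whenever $x_i=0$, where $e_i$ is the $i$-th unit vector.

*Independent sets of $\Gamma$.* An assignment of error zero gives an independent set of size $K2^m$. At each $x$, take the cycle vertices marked $y(x)$, one true literal of each clause, and all vertices $u^*$.

Conversely, take an independent set of size $(K-\epsilon)2^m$. At each $x$ it contains at most one vertex per group. Call $x$ *full* if it meets every group there. At most a fraction $\epsilon$ of the $x$ are not full. At a full $x$, the chosen vertices on the cycle of $y$ are exactly those of one mark, which we call $y(x)$. Elsewhere put $y(x)=0$.

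Except on a fraction $(m+1)\epsilon$, the point $x$ and its $m$ neighbours are all full. At such an $x$ every chosen literal is true, and flipping a bit outside $S_y$ does not change $y(x)$.

Now resample the bits outside $S_y$ one at a time. Each intermediate point is uniform, so $y$ changes with probability at most $m(m+1)\epsilon$. Fixing the new bits suitably gives a function of the bits in $S_y$ that differs from $y$ on at most this fraction. The resulting assignment has error at most $(m+1)(\ell m+1)\epsilon$. Hence a negative input forces

$$\epsilon\ge\delta_0:=\rho/((m+1)(\ell m+1)).$$

*Encoding the vertices.* Choose positive integers $w_1,\dots,w_m$ such that no signed sum of between one and nine of them, with distinct indices, is zero. A greedy choice gives $w_i\le(2m+1)^8$. Put $w_0=0$, $w(x)=\sum_i w_ix_i$ and $\omega=\sum_iw_i$.

For each colour $c$, the edges of that colour and the vertices they miss partition $V(H)$. For $v$ in the $j$-th part, let $b_c(v)=(2\omega+1)j$, increased by $w_i$ if $v$ is the tail of an edge with colour $c$ and label $i$. For $u\ne v$, the equality $b_c(u)+w(x)=b_c(v)+w(x')$ then requires an edge of colour $c$ between $u$ and $v$. If this edge is $u\to v$ with label $i$, the equality says that $w(x')-w(x)=w_i$.

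Encode $(v,x)$ by $x$ followed by five *registers*, which are blocks of bits containing a single one. Register 0 is indexed by $V(H)\times\{0,\dots,\omega\}$ and marks $(v,w(x))$. Register $c\in\{1,\dots,4\}$ marks the integer $b_c(v)+w(x)$. The total length $P$ of the registers is polynomial.

The distance between the encodings of distinct vertices $(u,x)$ and $(v,x')$ is $d(x,x')$ plus twice the number of differing registers. There are three cases.

- If $u=v$ and $w(x)=w(x')$, then $d(x,x')\ge10$ by the choice of weights.
- If $u=v$ and $w(x)\neq w(x')$, all five registers differ.
- If $u\ne v$, at most one register agrees, since $H$ is simple. The distance is at most 9 exactly when one agrees and $d(x,x')\le1$. As $w_1,\dots,w_m$ are distinct and positive, this is exactly adjacency in $\Gamma$.

So independent sets correspond to sets of encodings at pairwise distance at least 10.

The encodings are the Boolean solutions of ten linear equations. Five say that each register sums to one. With $z_{v,s}$ the bits of register 0 and $z^c_j$ those of register $c$, the others are

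$$\sum_{v,s}s\,z_{v,s}=w(x),\qquad \sum_j j\,z^c_{j}=\sum_{v,s}(b_c(v)+s)\,z_{v,s}\quad(c=1,\dots,4).$$

Merging these ten equations gives $L$, with polynomially bounded coefficients. Each word has measure $2^{-m}\beta$, where $\beta=P^{-5}(1-1/P)^{P-5}\ge P^{-5}/4$. Take $\tau=\beta(K-\delta_0/2)$ and $\delta=\delta_0P^{-5}/8$. □

## 4 STRATEGY SELECTION AT TREEWIDTH TWO

### 4.1 CODES AS SERIES-PARALLEL DIAGRAMS

In the diagram we are about to build, one decision sees two correlated strings and selects which of them a second decision receives. Small noise between the strings tests the distance of a code. A much smaller bias tests the equation $L=0$.

Take the output of Lemma 2 and set

$$\|a\|=\sum_{j\ge1}|a_j|,\qquad\eta=\frac{\delta}{8n^{19}},\qquad W=2(n/\eta)^9,\qquad\zeta=\frac{\delta}{68W\|a\|^2}.$$

Draw $A$ from $\nu$, and obtain $B$ by changing its coordinates independently, with

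$$\Pr(B_j=1\mid A_j=0)=(\eta+\zeta a_j)p_j,\qquad\Pr(B_j=0\mid A_j=1)=\eta(1-p_j).\tag{2}$$

These are probabilities because $\zeta\|a\|\le\eta$. We write $\mathbb E$ for expectation under (2), and $\mathbb E_0$ and $\Pr_0$ when $\zeta$ is replaced by zero. In the latter case each coordinate is redrawn from $\nu$ with probability $\eta$, so $B$ also has distribution $\nu$.

**Lemma 3** *One can compute in polynomial time rationals $c$ and $c_{ij}$ of polynomially bounded magnitude with the following property. For $g_0,g_1:\{0,1\}^n\to\{0,1\}$, put $u_i=c_{i0}g_0+c_{i1}g_1$ and*

$$F(g_0,g_1)=c+\mathbb E\big[u_0(A)+u_1(B)+\max\{u_2(A),u_2(B)\}\big].\tag{3}$$

*Then $\max F\ge\delta/2$ for positive inputs and $\max F\le-\delta/2$ for negative inputs.*

*Proof.* *The distance test.* Every word has five ones in its registers, so $\sigma=\Pr_0(B=z\mid A=z)$ is the same for all words $z$. For $h:\{0,1\}^n\to\{-1,0,1\}$ define

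$$G(h)=(1+W\sigma)\,\mathbb E_0[h(A)]-W\,\mathbb E_0[\min\{h(A),h(B)\}].$$

If $h$ is the indicator of a set $C$ of words, then

$$G(h)=\nu(C)-W\Pr\nolimits_0(A\in C,\ B\in C,\ A\ne B).$$

Any given transition of length at most 9 has conditional probability at least $(\eta/n)^9(1-\eta)^n\ge1/W$. So each $z\in C$ within distance 9 of another member of $C$ contributes at least $\nu(z)$ to the subtracted term. The remaining members form a code, and therefore $G(h)\le\alpha$. If $C$ is a code, the subtracted term is at most $W(n\eta)^{10}=\delta/4$. Hence the maximum of $G$ over indicators of sets of words lies in $[\alpha-\delta/4,\alpha]$.

*The equation test.* Let

$$\Lambda(g_0,g_1)=\mathbb E_\nu\big[g_0L+g_1(L-\tfrac12)\big].$$

Its maximum $\Lambda^*$ is attained at $g_0=g_1=[L>0]$. The partial sums of $L$ take polynomially many values, so dynamic programming computes $\Lambda^*$ in polynomial time. Define

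$$F_0(g_0,g_1)=G(g_0-g_1)-\tau+8W\big(\Lambda(g_0,g_1)-\Lambda^*\big).$$

Call $z$ *wrong* if $g_1(z)\ne[L(z)>0]$, or if $L(z)\neq0$ and $g_0(z)\ne[L(z)>0]$. Suppose the wrong points have measure $\mu$, and reset both functions to $[L>0]$ on them. Since $L$ is integer valued, $\Lambda$ increases by at least $\mu/2$. The difference $g_0-g_1$ changes only at wrong points, by at most one, so $G$ decreases by at most $(1+W)\mu+2W\mu\le4W\mu$. Thus $F_0$ does not decrease.

When no point is wrong, $\Lambda=\Lambda^*$ and $g_0-g_1$ is the indicator of a set of words. Every set of words arises in this way. It follows that

$$\alpha-\tau-\delta/4\le\max F_0\le\alpha-\tau.\tag{4}$$

*Replacing $L$ by the bias.* Under (2), the density of $B$ with respect to $\nu$ is $\prod_j(1+\zeta a_j(z_j-p_j))$. Put $\bar L=\mathbb E_\nu L$. Since $e^t-1-t\le t^2$ on $[0,1]$, this density differs from $1+\zeta(L(z)-\bar L)$ by at most $\zeta^2\|a\|^2$. For every Boolean function $g$ we obtain

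$$\Big|\,\mathbb E_\nu[gL]-\mathbb E\Big[\frac{g(B)-g(A)}{\zeta}+\bar L\,g(A)\Big]\Big|\le\zeta\|a\|^2.$$

Make this replacement for $g_0$ and $g_1$ in $F_0$. Also replace $\mathbb E_0$ by $\mathbb E$ in $G$; the two distributions of $(A,B)$ are at total variation distance at most $\zeta\|a\|/4$, and $A$ has distribution $\nu$ in both. The resulting functional $F$ has the form (3), with $u_2=-W(g_0-g_1)$ and polynomially bounded coefficients. Moreover,

$$|F-F_0|\le16W\zeta\|a\|^2+W\zeta\|a\|/2\le\delta/4.$$

The claim follows from (4) and Lemma 2. □

**Lemma 4** *In polynomial time one can construct an inverse polynomial $\gamma>0$ and a series-parallel LIMID with $MEU\ge\frac12+\gamma$ for positive inputs and $MEU\le\frac12-\gamma$ for negative inputs. It has binary variables, two decisions, one utility node and at most five parents per chance node. Deleting its information arcs leaves a polytree.*

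*Proof.* Let $R$ be the largest of $1$, $|c|$ and the numbers $2|c_{ij}|$. The nodes are the following.

- For each $j$ there are chance roots $A_j,B_j^0,B_j^1$. The root $A_j$ has mean $p_j$, and $B_j^b$ has the distribution (2) of $B_j$ given $A_j=b$. We write $B_j$ for $B_j^{A_j}$.
- There are uniform roots $I_1,I_2,J$. We read $(I_1,I_2)$ as a number $I\in\{0,1,2,3\}$.
- Decision $D_1$ observes all roots except $J$.
- Chance node $Z_j$ has parents $A_j,B_j^0,B_j^1,D_1$. It equals $A_j$ if $D_1=0$ and $B_j$ otherwise.
- Decision $D_2$ observes $Z_1,\dots,Z_n$ and $J$.
- Chance node $O$ has parents $I_1,I_2,D_1,J,D_2$. The utility node has parent $O$ and pays its value.

We set $O=1$ with probability $\frac12+\psi/(2R)$, where

$$\psi=\begin{cases}c&\text{if }I=3,\\-R&\text{if }I\in\{0,1\}\text{ and }D_1\ne I,\\2c_{IJ}D_2&\text{otherwise.}\end{cases}$$

A pure policy for $D_2$ is a pair of functions with $D_2=g_J(Z)$. Fix such a pair. The bit $J$ is independent of everything $D_1$ observes, and averaging over it turns $2c_{IJ}D_2$ into $u_I(Z)\ge-R$. So a best policy for $D_1$ selects $A$ when $I=0$, selects $B$ when $I=1$, and selects the string with the larger $u_2$ when $I=2$. The mean of $\psi$ is then $F(g_0,g_1)/4$. Hence $MEU=\frac12+\max F/(8R)$, and $\gamma=\delta/(16R)$ works.

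To bound the treewidth, first eliminate the utility node and the roots. Each has either one neighbour or two adjacent neighbours. Every remaining node other than $D_1,D_2$ is adjacent only to $D_1$ and $D_2$. So the treewidth is at most two. Without information arcs, the graph consists of stars centred at $Z_1,\dots,Z_n,O$, whose centres are joined to $D_1$. This is a tree. □

### 4.2 SMALL STRATEGIES IN OUTERPLANAR DIAGRAMS

The preceding diagram joins two decisions by many disjoint paths. Outerplanar graphs allow only logarithmically many edge-disjoint paths, and this limits what one policy needs to know about another.

**Lemma 5** *In an outerplanar graph with $n\ge3$ vertices, any two vertices can be separated by deleting at most $2+2\log_2n$ edges.*

*Proof.* Place the vertices on a circle and add edges to obtain a triangulated polygon. A *gap* is the space between two consecutive vertices.

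Consider a circular arc with $r$ gaps whose ends are adjacent. We claim that one of its gaps is spanned by at most $1+\log_2r$ of the edges with both ends in the arc. This is clear for $r=1$. Otherwise, the triangle on the edge between the ends splits the arc into two smaller arcs, and every other edge of the arc lies within one of them. Apply induction to the one with at most $r/2$ gaps.

Given distinct $u$ and $v$, there is a triangle $uab$ such that $v$ lies on the closed arc from $a$ to $b$ that avoids $u$. Indeed, these arcs, over all triangles at $u$, cover all other vertices. Choose a gap as above in each of the arcs cut off by $ua$ and $ub$. The interval between the two gaps that contains $u$ does not contain $v$, and at most $2+2\log_2n$ edges leave it. □

The next proof uses the uncrossing argument behind cut trees [9] and the probability–utility pairs of [15].

**Lemma 6** *Fix $\kappa$. Every outerplanar LIMID whose variables have at most $\kappa$ states has an optimal pure strategy whose policies are computed by Boolean circuits of size polynomial in $N$.*

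*Proof.* Number the alternatives of each decision. Among the optimal pure strategies, choose one that minimizes the sum of the numbers of the chosen alternatives, over all decisions and parent configurations.

Fix a decision $D$ and keep the other policies fixed. Let $\Phi(\mathbf y,d)$ be the coefficient of $\delta_D(d\mid\mathbf y)$ in (1). By our choice, the policy of $D$ selects at each $\mathbf y$ the least maximizer of $\Phi(\mathbf y,\cdot)$. It suffices to find a small circuit for $\Phi$.

Give each arc $X\to Y$ a variable $\xi_{XY}$ ranging over the states of $X$. Associate with each chance or decision node $X$ the factor

$$\sum_x p(x\mid\text{incoming arc values})\prod_{Y:\,X\to Y}[\xi_{XY}=x],$$

where $p$ is the policy if $X$ is a decision. Associate with a utility node the factor $1+tf_U$, evaluated at its incoming arc values, and compute in $\mathbb Q[t]/(t^2)$. Fix the arcs entering $D$ to $\mathbf y$ and those leaving $D$ to $d$. Multiply all factors except that of $D$, and sum over the other arc variables. The coefficient of $t$ in the result is $\Phi(\mathbf y,d)$.

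Let $\lambda=O(\log N)$ be the bound of Lemma 5, and let $\partial S$ be the set of edges with exactly one end in $S$. The nodes other than $D$ can be covered by sets $S$ that avoid $D$ and have $|\partial S|\le\lambda$. Take such a cover of least total size. Counting edges gives

$$|\partial(S\setminus T)|+|\partial(T\setminus S)|\le|\partial S|+|\partial T|.$$

If two sets of the cover overlapped, one of them could therefore be replaced by its difference with the other, contradicting minimality. So the cover is a partition. Split each part into its connected components, which does not enlarge any boundary.

For each resulting part $S$, multiply its factors and sum over its internal arcs. This gives a table indexed by the values on $\partial S$, with at most $\kappa^\lambda=N^{O(1)}$ entries. Each entry has polynomially many bits, because policies are pure and the product of all input denominators is a common denominator.

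Given these tables, $\Phi(\mathbf y,d)$ can be computed in polynomial time. Treat the row index of each table as a single variable with polynomially many values. Require adjacent parts to agree on their shared arcs, and require agreement with $\mathbf y$ and $d$. The graph of parts is a minor of the underlying graph, so it has treewidth at most two, and variable elimination evaluates the sum. Hard-wiring the tables gives the circuit. □

The proof does not compute the tables efficiently. Their existence is all we need.

### 4.3 COUNTING WITH OUTERPLANAR DIAGRAMS

E-MAJSAT asks, for a Boolean formula $\varphi(e,y)$, whether some $e$ makes it true for more than half of the $y$. It is NP$^{\rm PP}$-complete [14]. We express it as a sum of absolute values of matrix products. Such sums also underlie the hardness of total variation distance for hidden Markov models [10].

**Lemma 7** *Deciding whether $MEU>k$ is NP$^{\rm PP}$-hard for outerplanar LIMIDs with binary variables, one utility node and at most five parents per chance or utility node.*

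*Proof.* Write $\varphi$ with NAND gates. A gate $c=\mathrm{NAND}(a,b)$ is equivalent to $a+b+2c-s=2$ for a uniquely determined bit $s$. Add an equation setting the output to one, and merge all equations into $L(s)=a_0+\sum_{i=1}^na_is_i$. The coefficients have polynomially many bits. Call the bits of $e$ *chosen*, and the other $n'$ bits *counted*. For each $e$, the number of zeros of $L$ equals the number of $y$ satisfying $\varphi(e,y)$.

Let $u=(1,a_0,a_0^2)$. For $i\le n$ and $s\in\{0,1\}$, let $M_i(s)$ be the $3\times3$ matrix with

$$(1,t,t^2)M_i(s)=(1,\ t+a_is,\ (t+a_is)^2)\quad\text{for all }t.$$

Put $K=2(\sum_{i\ge0}|a_i|)^2$. Let $M_{n+1}(0)$ send $(1,t,t^2)$ to $(2t^2-1,0,0)$, and let $M_{n+1}(1)$ send it to $(K+1-2t^2,0,0)$. Denote by $q(s,s_{n+1})$ the first entry of $uM_1(s_1)\cdots M_{n+1}(s_{n+1})$. Then

$$|q(s,0)|+|q(s,1)|=K+2[L(s)=0].\tag{5}$$

For $0\le i\le n+1$, create uniform roots $P_i,Q_i$ and a chance node $R_i=P_i\oplus Q_i$. Any two of these three bits determine the column vector

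$$\chi_i=\big((-1)^{P_i},(-1)^{Q_i},(-1)^{R_i}\big)^{\!\top}.$$

The vectors $\chi_i$ are independent, with mean zero and identity covariance matrix.

Add chance nodes $X_0,\dots,X_{n+1}$. The parents of $X_0$ are $P_0,R_0$. For $i\geq1$, the parents of $X_i$ are $R_{i-1},Q_{i-1},P_i,R_i$ and a selector $S_i$. If $s_i$ is a chosen bit, $S_i$ is a new decision without parents. Otherwise, including for $i=n+1$, it is the node $X_{i-1}$. The tables are

$$p(x_0\mid\cdot)=\tfrac12\big(1+\theta(-1)^{x_0}u\chi_0\big),\qquad p(x_i\mid\cdot)=\tfrac12\big(1+\theta(-1)^{x_i}\chi_{i-1}^{\top}M_i(S_i)\chi_i\big).$$

Here $1/\theta$ is the sum of the absolute values of all entries of $u$ and of the matrices, so these are probabilities. Finally, a binary decision $D$ observes all $X_i$. The utility node $U$ has parents $D,R_{n+1},Q_{n+1}$ and pays $(-1)^D$ times the first entry of $\chi_{n+1}$.

In the circular order

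$$D,\ X_0,P_0,R_0,Q_0,\ X_1,P_1,R_1,Q_1,\ \dots,\ X_{n+1},P_{n+1},R_{n+1},Q_{n+1},\ U$$

no two edges cross. The remaining decisions are pendant vertices, so the graph is outerplanar.

Fix $e$ and the observations $x$, which fixes all selectors. For $i\ge1$ and every column vector $v$,

$$\mathbb E_{\chi_i}\big[p(x_i\mid\cdot)\,\chi_i^\top v\big]=\tfrac\theta2(-1)^{x_i}\chi_{i-1}^\top M_i(s_i)v.$$

For $i=0$ the same expectation is $\frac\theta2(-1)^{x_0}uv$. Summing out $\chi_{n+1},\dots,\chi_0$ in turn shows that $x$ contributes $\pm(\theta/2)^{n+2}q(s,s_{n+1})$ to the expected utility. The choice of $D$ at $x$ sets the sign, so a best policy obtains the absolute value.

The counted bits and $s_{n+1}$ are distinct coordinates of $x$. Summing over all $x$ and using (5) gives

$$MEU=\theta^{n+2}\Big(\frac K2+2^{-n'}\max_e\#\{y:\varphi(e,y)\}\Big).$$

Take $k=\theta^{n+2}(K/2+2^{|y|-1-n'})$, where $|y|$ is the number of bits of $y$. □

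### 4.4 THE CLASSIFICATION

We can now state the main result. Part (a) is known and is included for comparison.

**Theorem 1** *Fix $\kappa\ge2$, and consider LIMIDs whose variables have at most $\kappa$ states, with no bound on the number of parents of a decision. Deciding whether $MEU>k$ is*

*(a) NP-complete when the underlying graph is a forest;*

*(b) NP$^{\rm PP}$-complete when it is outerplanar;*

*(c) NEXP-complete when it is series-parallel, and when it is arbitrary.*

*Hardness in (b) and (c) holds with binary variables, one utility node and at most five parents per chance or utility node. In (c) one may also require that there are only two decisions and that deleting the information arcs leaves a polytree.*

*(d) Keep all the restrictions of (c) except the number of decisions, and let utilities lie in $\{0,1\}$. For every fixed $\varepsilon\in(0,1/2)$, it is NEXP-hard to distinguish $MEU\ge1-\varepsilon$ from $MEU\le2^{-N^{1-\varepsilon}}$ on series-parallel diagrams.*

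*Proof.* (a) Hardness for binary variables is proved in [17]. For membership, delete the arcs entering a decision $D$. In a forest, these are the only arcs between the resulting component of $D$ and the other nodes. The distribution outside that component does not depend on $\delta_D$. The distribution inside depends on $\delta_D$ only through the marginal of $D$. Each utility node has all its parents on one side, so replacing $\delta_D$ by this marginal preserves (1). All information arcs can thus be removed. We then guess one alternative per decision and evaluate the resulting polytree in polynomial time.

(b) Hardness is Lemma 7. For membership, guess a circuit for each policy within the size bound of Lemma 6, reading any invalid output as the first alternative. Every guess defines a strategy, and some guess is optimal. After shifting utilities and clearing denominators, (1) is a sum of nonnegative integers, each computable in polynomial time. It is therefore a #P function, and it can be evaluated with a PP oracle.

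(c) Hardness is Lemma 4 with $k=1/2$. For membership on any graph, guess the tables of a pure strategy and evaluate (1) in exponential time.

(d) We amplify with a monotone formula, in the manner of [21]. Take disjoint copies of the diagram of Lemma 4 and remove their utility nodes. Feed their nodes $O$ into a read-once monotone formula made of deterministic chance nodes, and let the utility be its output. The copies are attached to a tree by bridges, so the graph restrictions are preserved.

Under any strategy the outputs of the copies are independent, and their probabilities can be maximized simultaneously. By monotonicity, the new MEU is the probability that the formula accepts independent bits whose mean is the old MEU.

A majority of three maps a mean $p$ to $3p^2-2p^3$. This map is increasing and symmetric about $\frac12$. While $|p-\frac12|\le\frac14$, it multiplies $|p-\frac12|$ by at least $11/8$. Afterwards it replaces $3\min\{p,1-p\}\le\frac34$ by at most its square.

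Let $N_0$ be the size of one copy, so that $1/\gamma$ is polynomial in $N_0$. A majority tree of depth $O(\log N_0)$ gives a diagram of polynomial size $N_1$. Its MEU is at least $1-2^{-N_0}$ for positive inputs and at most $2^{-N_0}$ for negative inputs.

Finally, combine $T=N_1^{\lceil2/\varepsilon\rceil}$ copies of this diagram by a tree of binary AND gates. For large inputs the total size satisfies $N\le TN_1^2\le T^{1+\varepsilon}$, so $N^{1-\varepsilon}\le T$. Positive inputs give $MEU\ge1-T2^{-N_0}\ge1-\varepsilon$. Negative inputs give $MEU\le2^{-T}\le2^{-N^{1-\varepsilon}}$. □

Several parameters of the theorem are best possible.

- Treewidth two cannot be lowered in (c), by (a) and because NP $\ne$ NEXP.
- Two decisions are needed in (c) unless PSPACE = NEXP. With one decision, $MEU=\sum_{\mathbf y}\max_d\Phi(\mathbf y,d)$ is computable in polynomial space.
- The exponent $1-\varepsilon$ in (d) cannot be raised above one. With binary decisions and nonnegative utilities, the uniformly random strategy obtains at least $2^{-N}MEU$. On these diagrams its value is computed by polytree inference.

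## 5 CONCLUSION

We have classified strategy selection on three nested graph classes without assuming small policy tables. The NP$^{\rm PP}$ bound of de Campos and Ji is the exact complexity for outerplanar diagrams, where optimal strategies have small circuits. Neither the bound nor the small circuits extend to series-parallel diagrams unless NEXP = NP$^{\rm PP}$. By the time hierarchy theorem, no polynomial-time algorithm approximates the MEU of binary series-parallel diagrams within $2^{N^{1-\varepsilon}}$, and this needs no complexity assumption.

Three questions remain open. Lemma 6 gives only quasi-polynomial circuits when the number of states is unbounded, and we do not know whether polynomial size suffices there. Our gap for two decisions is inverse polynomial, and we do not know whether it can be made constant at treewidth two. It is also natural to ask for the classification on every minor-closed class of graphs.
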